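\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\title{Sustained network oscillations in ring lattices\\ with polylogarithmic range and tuned synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Global rhythms in neuronal networks are often attributed to small-world wiring, and ring lattices are the standard example of networks that fail to support them. We determine, up to a power of $\log N$, the connection range at which a ring lattice of $N$ neurons becomes able to oscillate. The neurons are binary and stochastic, evolve in continuous time, and receive input from their $c$ predecessors. If $c=o(\sqrt{\log N})$, no update rules sustain a macroscopic oscillation of bounded period. For rules of bounded gain the same is true if $c=o(\log N)$. Our main result is that a range of order $\log^4N$ suffices. For well-mixed excitatory and inhibitory threshold neurons with Gaussian noise, we construct finely tuned efficacies and thresholds such that, from every initial state and at every time after $N^2$, the global activity oscillates with high probability. With flat-topped noise the construction has bounded gain. The mean distance in these networks is of order $N/\log^4N$. Conversely, there are small-world networks of bounded degree on which no update rules sustain such oscillations. Finally, on an infinite chain with bounded gain, a nonstationary time-periodic law is possible if the range at position $x$ grows as $\log^8x$, and impossible if it is $O(\log x)$.
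\end{abstract}

\maketitle

\section{Introduction}

A rhythm that involves a whole neuronal population requires distant, noisy cells to agree on a phase. Which networks allow such an agreement? A common answer is that paths between neurons must be short, as they are in small-world networks \cite{WS,BP}. Lopes and Goltsev \cite{LG} examined this question by placing one model of stochastic binary neurons \cite{Goltsev,Lee} on several topologies. Their simulations gave regular oscillations on random networks and weak, irregular ones on directed ring lattices of the same degree $c$. They traced the difference to the absence of the small-world property, and argued that oscillations disappear as the size $N$ of the ring diverges.

Several lines of work point the same way. The phase of an extended noisy oscillator is expected to roughen like an interface \cite{Grinstein}. Heuristically, a ring consists of $N/c$ oscillators with noise variance $1/c$ each, so phase differences have variance $N/c^2$ and a global rhythm needs $c\gtrsim\sqrt N$. The linear growth of this variance with the number of units is a theorem for fixed, translation-invariant linear consensus rules \cite{Bamieh}, and it survives when each unit has one additional internal variable \cite{Tegling}. For general rules, Mountford \cite{Mountford} and Ram\'irez and Varadhan \cite{RV} proved that infinite one-dimensional systems of bounded range have no nonstationary periodic laws. Rigorous examples of oscillation are known with all-to-all coupling between populations \cite{DL} and with interactions of infinite range \cite{JKu,KJ}. These results leave open what a ring can do when its range is unbounded but far below $\sqrt N$.

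Here we show that the range at which oscillations become possible is polylogarithmic. In Sec.~\ref{steady} we prove that oscillations of bounded period require $c\gtrsim\sqrt{\log N}$ for arbitrary rules, and $c\gtrsim\log N$ for rules of bounded gain. The same argument excludes them on certain clustered networks of logarithmic diameter. Section~\ref{osc} contains the main result, that $c$ of order $\log^4N$ is enough. It uses the directed lattice, the threshold neurons and the Gaussian noise of Ref.~\cite{LG}, in continuous time, with efficacies and thresholds that are tuned and depend on $N$. Section~\ref{chain} treats infinite chains. Thus, when the synapses may be chosen, the small-world property is neither necessary nor sufficient for a network to be able to oscillate.

The construction makes a perturbation of wavenumber $k$ decay at a rate of order at least $|k|/\log N$, whereas diffusion gives $k^2$. The mechanism is borrowed from kinetic theory, where free streaming moves a perturbation up a ladder of Hermite modes and damps it at a rate proportional to $|k|$ \cite{GF,HP}. We estimate the rate by the compensating-function, or hypocoercivity, method \cite{SK,Villani}. Almost ballistic spreading also lies behind the unpredictable paths of Ref.~\cite{BPP}. What has to be shown here is that the mechanism can be realized by noisy, saturating neurons with one-way connections, and that it takes hold from every initial state.

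\section{Model}

\subsection{Neurons}

Neuron $x$ is active, $s_x=1$, or inactive, $s_x=0$. It is updated at the times of an independent Poisson process of rate $\mu_x\le1$. At an update it becomes active with probability $p_x(s)$ and inactive otherwise. The \emph{rule} $p_x$ is any function of the states of the presynaptic neighbors of $x$. Writing $s^y$ for the state $s$ with neuron $y$ flipped, we define the \emph{gain} $g$ by
\begin{equation}
G_{xy}=\max_s|p_x(s^y)-p_x(s)|,\qquad g=\max\Big\{1,\ \sup_x\sum_yG_{xy}\Big\}.
\end{equation}
Whatever the rules, $g$ is at most the largest in-degree.

For \emph{threshold neurons},
\begin{equation}
p_x(s)=\mathbb P\Big(\sum_yJ_{xy}s_y+\nu>\Omega_x\Big),
\end{equation}
where $J_{xy}\ge0$ if $y$ is excitatory and $J_{xy}\le0$ if $y$ is inhibitory. The activities $\rho_e$ and $\rho_i$ are the fractions of active neurons of the two types. In Ref.~\cite{LG} the threshold is uniform and $J_{xy}$ depends only on the type of $y$. We allow both to vary.

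We use two kinds of noise $\nu$. One is \emph{Gaussian}; its mean and variance are immaterial, since they can be absorbed into $J$ and $\Omega$. The other is \emph{flat}: it has a fixed even density that equals $1/4$ on $[-1,1]$ and lies in $(0,1/4]$ elsewhere.

\subsection{Ring lattices}

In the directed ring lattice, neuron $x\in\mathbb Z_N$ receives connections from $x-1,\dots,x-c$. In the undirected one it also receives them from $x+1,\dots,x+c$. In both, the mean distance is of order $N/c$.

An arrangement of types is \emph{mixed} if each type makes up at least a tenth of every arc of $c/6$ or more sites. Suppose that a quarter of the neurons are inhibitory and placed at random, as in Ref.~\cite{LG}. By Hoeffding's inequality the arrangement is then mixed with probability tending to one when $c/\log N\to\infty$.

\subsection{Ring lattice with shortcuts}

Fix $c$, mark every $\lceil\log N\rceil$-th neuron of a ring lattice, and join the marked neurons by a balanced binary tree of two-way connections. The degrees stay bounded, the diameter becomes $O(\log N)$, and the mean clustering coefficient changes by $o(1)$. For $c\ge2$ this is a small-world network in the sense of Ref.~\cite{WS}.

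\subsection{Infinite chain}

In the chain of range $c(\cdot)$ the neurons are $x=1,2,\dots$, and $x<y$ are connected in both directions if $y-x\le c(x)$. For finite gain the dynamics is a well-defined Feller process \cite{Liggett}.

Throughout, $N\ge3$ and logarithms are natural. The letter $C$ denotes positive constants that may change from line to line. They, and the constants in $O(\cdot)$, are absolute unless a dependence is indicated.

\section{Steady activity at short range}
\label{steady}

Let $\rho=N^{-1}\sum_xa_xs_x$ with arbitrary weights $|a_x|\le1$. Up to normalization this includes $\rho_e$, $\rho_i$, and any spatial Fourier component of the activity.

\begin{theorem}\label{t1}
The following bounds hold for all rules, all initial states, all $t\ge\sqrt N$ and all $\tau\ge0$.

(a) On a directed or undirected ring lattice,
\begin{equation}
\E|\rho(t+\tau)-\rho(t)|\le C(1+\tau)\sqrt{cg/\log N}.
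\end{equation}

(b) On the ring lattice with shortcuts, the left-hand side is at most $C_c(1+\tau)/\sqrt{\log\log N}$.
\end{theorem}

Since $g\le2c$, part (a) excludes sustained macroscopic oscillations of bounded period for all rules when $c=o(\sqrt{\log N})$. For bounded gain it excludes them when $c=o(\log N)$.

The proof rests on a variance form of the time-change argument of Refs.~\cite{Mountford,RV}. Let $V_{\mathcal X}(r)$ be the number of neurons within graph distance $r$ of a set $\mathcal X$, ignoring the directions of connections.

\begin{lemma}\label{l1}
Consider a locally finite network with finite gain. Let $f$ take values in $[0,1]$ and depend on a finite set $\mathcal X$ of neurons. For any initial law and $0\le T_0<T\le t$,
\begin{equation}
\Big|\frac d{dt}\E f(s(t))\Big|\le|\mathcal X|e^{-T_0}+\frac12\Big(\int_{T_0}^T\frac{du}{V_{\mathcal X}(4gu)}\Big)^{-1/2}.
\label{speed}
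\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat a deterministic initial state. Let $P_u$ be the semigroup. Its generator is $\sum_yr_y\nabla_y$, where $r_y\le1$ is the flip rate and $\nabla_yf(s)=f(s^y)-f(s)$.

Run two copies from $s$ and $s^y$ with the same update times and the same uniform random variables. Their probabilities of disagreement satisfy $\dot d_x\le\sum_zG_{xz}d_z$. Hence $|\nabla_yP_uf|\le\sum_{x\in\mathcal X}(e^{uG})_{xy}$. The row sums of $G^n$ are at most $g^n$, and its entries vanish beyond distance $n$. For $r\ge4gu$ it follows that
\begin{equation}
\sum_{y:\,\mathrm{dist}(y,\mathcal X)>r}|\nabla_yP_uf|\le|\mathcal X|\sum_{n>r}\frac{(gu)^n}{n!}\le|\mathcal X|e^{egu-r}\le|\mathcal X|e^{-r/(4g)}.
\label{cone}
\end{equation}

The process $t'\mapsto P_{t-t'}f(s(t'))$ is a martingale. For two local functions $f,h$ its covariation gives
\begin{equation}
\mathrm{Cov}\big(f(s(t)),h(s(t))\big)=\int_0^t\E\Big[\sum_yr_y\,\nabla_yP_uf\,\nabla_yP_uh\Big]du,
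\label{cov}
\end{equation}
where the bracket is evaluated at $s(t-u)$. With the same convention, the derivative in Eq.~(\ref{speed}) equals $\alpha=\E[\sum_yr_y\nabla_yP_uf]$ for every $u\le t$. Split this sum at distance $4gu$ from $\mathcal X$. We use Eq.~(\ref{cone}) outside and the Cauchy--Schwarz inequality inside. For $u\in[T_0,T]$ this gives
\[
\big(|\alpha|-|\mathcal X|e^{-T_0}\big)_+^2\le V_{\mathcal X}(4gu)\,\E\Big[\sum_yr_y(\nabla_yP_uf)^2\Big].
\]
Divide by $V_{\mathcal X}(4gu)$ and integrate. By Eq.~(\ref{cov}), the right-hand side integrates to at most $\mathrm{Var}f(s(t))\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
We choose $T\le\sqrt N$ below. By the Markov property we may take $t=T$ and a deterministic initial state. We may also assume $\tau\le T$, because the bounds are trivial otherwise.

If $x$ and $x'$ are more than $16gT$ apart, every $y$ is more than $8gT$ away from one of them. By Eqs.~(\ref{cone}) and (\ref{cov}), the covariance of $s_x$ and $s_{x'}$ is then at most $4Te^{-2T}$ in absolute value up to time $2T$. This bounds the variance of $\rho$. Let $\epsilon_x$ be the right-hand side of Eq.~(\ref{speed}) for $f=s_x$. Comparing $\rho$ with its mean at both times, we obtain
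\begin{equation}
\E|\rho(T+\tau)-\rho(T)|\le\frac\tau N\sum_x\min(1,\epsilon_x)+2\Big(\frac{\max_xV_x(16gT)}N+4Te^{-2T}\Big)^{1/2}.
\label{incr}
\end{equation}

For (a), take $T=\sqrt N$ and $T_0=N^{1/4}$. Since $V_x(r)\le2cr+1$, the integral in Eq.~(\ref{speed}) is at least $\log N/(36cg)$. The last term of Eq.~(\ref{incr}) is $O(\sqrt{cg}\,N^{-1/4})$.

For (b), take $T=\sqrt{\log N}$ and $T_0=\sqrt T$, and note that $g\le2c+3$. All but a fraction $C_c/T$ of the neurons are more than $4gT$ away from every marked neuron. For these the integral is at least $(\log\log N)/C_c$. Finally, $V_x(16gT)\le e^{C_cT}=N^{o(1)}$ for all $x$.
\end{proof}

\section{Oscillations at polylogarithmic range}
\label{osc}

We fix the angular frequency $\omega=1/100$.

\begin{theorem}\label{t2}
Let the noise be Gaussian or flat, and let $\varepsilon>0$. There is a constant $C_\varepsilon$ with the following property. Take a directed ring lattice with
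\[
C_\varepsilon\log^4N\le c\le\sqrt N,
\]
any mixed arrangement of types, and $\mu_x=1$. Then the efficacies and thresholds can be chosen so that the following holds for every initial state and every $t\ge N^2$. With probability at least $1-\exp[-c/(C_\varepsilon\log^3N)]$, there are amplitudes $R_e,R_i\ge1/100$ and a phase $\varphi$ such that
\begin{equation}
\Big|\rho_a(t+\tau)-\tfrac12-R_a\cos(\omega\tau+\varphi)\Big|\le\varepsilon\qquad\text{for }a=e,i\text{ and all }0\le\tau\le N/c.
\label{main}
\end{equation}
For Gaussian noise the gain is $O(\sqrt{\log N})$. For flat noise it is at most $20$, and all $p_x$ are bounded away from $0$ and $1$ uniformly in $N$.
\end{theorem}

Because the initial state is arbitrary, the conclusion also holds in the stationary state. If $c/\log^4N\to\infty$, a union bound over $t$ shows that, with high probability, the oscillation continues without interruption for longer than any power of $N$.

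\subsection{Parameters and units}

Let $K=\lceil\log_2N\rceil$. We introduce an accuracy $\delta$ and assume throughout that
\begin{equation}
0<\delta\le\delta_0,\qquad C_0\,\delta^{-3}K^4\le c\le\sqrt N,
\label{stand}
\end{equation}
where $\delta_0$ is a small and $C_0$ a large absolute constant. Cut the ring into $L$ consecutive \emph{blocks} of between $c/6$ and $c/3$ sites, and set
\begin{equation}
m=\Big\lfloor\frac c{120(2K+4)}\Big\rfloor,\qquad\gamma=\frac\delta{LK^2},\qquad\Lambda=\frac{\delta^3m}{K^2}.
\end{equation}
Then $3N/c\le L\le6N/c$, $1/N\le\gamma\le\omega$, $\delta\ge N^{-1/6}$, and $\Lambda\ge C_0K/C$.

A \emph{group} consists of $m$ neurons of one type that receive a common current $u$. Its $n$th member becomes active at an update if $u+\nu>\theta_n$. We describe the group by $X=4m^{-1}\sum_ys_y-2\in[-2,2]$. Let $M_y$ be the martingale $s_y(t)-s_y(0)-\int_0^t(p_y-s_y)\,dt'$. We claim that the $\theta_n$ can be chosen so that
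\begin{equation}
dX=\big[-X+F(u)+O(N^{-6})\big]dt+\frac4m\sum_ydM_y,
\label{group}
\end{equation}
where $F$ is an odd function with
\begin{equation}
F(u)=u\quad(|u|\le1),\qquad1\le F(u)\le\min(u,2)\quad(u\ge1).
\label{F}
\end{equation}

For flat noise take $\theta_n=0$ and $F(u)=4\mathbb P(\nu<u)-2$.

For Gaussian noise, normalize $\nu$ to have mean zero and variance $\sigma^2=1/(12\log N)$, and take $\theta_n=-2+(4n-2)/m$. The exact response $F_m(u)=4m^{-1}\sum_{n=1}^m\mathbb P(\nu<u-\theta_n)-2$ is odd, increasing and less than $2$. Its derivative is $4m^{-1}\sum_{n=1}^m\phi(u-\theta_n)$, where $\phi$ is the density of $\nu$. Extended over all $n\in\mathbb Z$, this sum equals $1+O(e^{-\pi^2\sigma^2m^2/8})=1+O(N^{-6})$ by Poisson summation. For $|u|\le1$ the added terms contribute $O(e^{-1/(2\sigma^2)})=O(N^{-6})$. Thus $F_m$ is uniformly within $O(N^{-6})$ of a function satisfying Eq.~(\ref{F}), as claimed.

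In both cases, when $|u|\le1$, at least $m/(C\sqrt K)$ members of the group have activation probability in $[1/10,9/10]$. For Gaussian noise this is true of the members with $|u-\theta_n|\le\sigma$.

A \emph{unit} consists of an excitatory and an inhibitory group that receive the same current. Block $j\in\mathbb Z_L$ is divided as follows.
\begin{itemize}
\item For each \emph{channel} $q=0,\dots,K$ there are two units. Their currents are the real and imaginary parts of a number $U_{j,q}\in\mathbb C$.
\item Two \emph{pump} units receive the real and imaginary parts of $16U_{j,0}$.
\item The other neurons form \emph{readout} groups, which receive $2\re U_{j,0}$ and have no output. Fewer than $m$ neurons of each type are left over, and all their efficacies are zero.
\end{itemize}
The arrangement is mixed, so the $2K+4$ units use at most half of the neurons of each type in the block.

\subsection{Synaptic efficacies}

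We regard $U=(U_{j,q})$ both as a complex vector and as a real vector of dimension at most $N$. The function $F$, the inner product and the norms $|\cdot|_1$ and $|\cdot|_\infty$ refer to real coordinates, and $|\cdot|$ is the Euclidean norm.

Let $S$ be the shift, $(Sw)_j=w_{j-1}$. On the channel index define a diagonal matrix $\Gamma$ and a symmetric matrix $B$, whose nonzero entries are
\begin{equation}
\Gamma_{qq}=\gamma_q=\min(2^q\gamma,\omega),\qquad B_{q-1,q}=B_{q,q-1}=\beta_q=\sqrt{q/K}.
\end{equation}
Thus $\gamma_0=\gamma$, $\gamma_K=\omega$, and $\gamma_{q-1}\le\gamma_q\le2\gamma_{q-1}$. Put
\begin{equation}
W=S+(i\omega-\Gamma)(2S-S^2)+\omega(S-S^2)B,\qquad A=W-I.
\label{W}
\end{equation}
The second term rotates and damps the channels. The third couples neighboring channels, and vanishes on spatially uniform vectors. As a real matrix, $W-S$ has absolute row and column sums at most $10\omega=1/10$.

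The currents are defined by
\begin{equation}
U=WX+\text{drive}.
\label{wire}
\end{equation}
Here a positive entry of the real matrix $W$ multiplies the variable $X$ of the excitatory group of the presynaptic unit. A negative entry multiplies that of its inhibitory group. The \emph{drive} enters channel $0$ only. Each real current receives the variable $X$ of at most one excitatory \emph{source} group, with a weight in $[0,1/20]$. Each source has at least $m$ members, obeys Eq.~(\ref{group}) with its own size, and drives one current. For Theorem~\ref{t2}, the real and imaginary parts of $U_{j,0}$ are driven by the corresponding pump units of block $j-1$, with weight $\gamma/8$. Section~\ref{chain} uses a different drive.

After constants are absorbed into the thresholds, this is a network of threshold neurons with the required signs. Block $j$ receives input only from blocks $j-1$ and $j-2$, so every connection belongs to the directed lattice. We have $|U|_\infty\le2.3$ and $\sum_y|J_{xy}|\le80$. These bounds give the last two assertions of Theorem~\ref{t2}.

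The two groups of a unit have the same response. The currents therefore satisfy a closed equation, as in the usual passage from rate to voltage variables \cite{MF}:
\begin{equation}
dU=\big[AU-W\Delta+b+O(N^{-6})\big]dt+\sum_yh_y\,dM_y,\qquad\Delta=U-F(U).
\label{U}
\end{equation}
The error is bounded coordinatewise. The vector $b=(b_j)$ is supported on channel $0$ and equals the weight of the drive times $F$ of the current of the source. For the pumps,
\begin{equation}
b_j=\tfrac\gamma8F(16U_{j-1,0}),\qquad|b_j|\le\tfrac{\sqrt2}4\gamma<\tfrac25\gamma.
\label{pump}
\end{equation}
The vector $h_y$ is the change in $U$ when neuron $y$ becomes active. The matrix with columns $h_y$ has absolute row sums at most $5$ and absolute column sums at most $5/m$. By the Schur test,
\begin{equation}
|h_y|\le\frac5m,\qquad\sum_y\langle w,h_y\rangle^2\le\frac{25}m|w|^2\quad\text{for all }w.
\label{h}
\end{equation}

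\subsection{Relaxation of spatial modes}

On the mode of wavenumber $k\in(2\pi/L)\mathbb Z\cap(-\pi,\pi]$, the shift acts as $e^{-ik}$ and $A$ acts as a matrix $\widehat A(k)$ on $\mathbb C^{K+1}$. In particular $\widehat A(0)=i\omega-\Gamma$.

\begin{lemma}\label{l2}
For all $w$, $k$ and $t\ge0$,
\begin{align}
\langle w,Aw\rangle&\le-\tfrac25|w-Sw|^2-\gamma|w|^2,\label{diss}\\
\|e^{t\widehat A(k)}\|&\le2e^{-|k|t/(CK)}.\label{decay}
\end{align}
\end{lemma}

\begin{proof}
Put $\xi=1-e^{-ik}=|\xi|^2/2+i\sin k$ and $\kappa=\omega\sin k$. Then
\begin{align}
\widehat A(k)&=-\xi+(i\omega-\Gamma)(1-\xi^2)+\omega\xi(1-\xi)B\nonumber\\
&=i(\omega-\sin k)-\tfrac12|\xi|^2+(-\Gamma+i\kappa B)+E,\label{split}
\end{align}
where $E=-(i\omega-\Gamma)\xi^2+\omega(|\xi|^2/2-\xi^2)B$. Since $\|B\|\le2$, we have $\|E\|\le5\omega|\xi|^2=|\xi|^2/20$. Taking the Hermitian part and using Parseval's identity gives Eq.~(\ref{diss}).

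For Eq.~(\ref{decay}), first consider $\dot u=(-\Gamma+i\kappa B)u$. Substitute $u_q=(\pm i)^qw_q$, with the sign of $\kappa$. Then
\[
\dot w_q=-\gamma_qw_q+|\kappa|(\beta_qw_{q-1}-\beta_{q+1}w_{q+1}),\qquad w_{-1}=w_{K+1}=0.
\]
The coefficients are real, so we may treat real and imaginary parts separately. For real $w$ define
\[
\mathcal D=\sum_{q=0}^K\gamma_qw_q^2,\qquad\Phi=\sum_{q=1}^K\beta_qw_{q-1}w_q.
\]
In $\dot\Phi$ the products $w_{q-1}w_{q+1}$ cancel in pairs. Since $\beta_{q+1}^2-\beta_q^2=1/K$, what remains is
\[
\dot\Phi=\frac{|\kappa|}K\sum_{q<K}w_q^2-|\kappa|w_K^2-\sum_{q=1}^K\beta_q(\gamma_{q-1}+\gamma_q)w_{q-1}w_q.
\]
We have $|\kappa|w_K^2\le\mathcal D$, because $|\kappa|\le\gamma_K$. The $q$th term of the last sum is at most $\frac32\gamma_{q-1}w_{q-1}^2+\gamma_qw_q^2$ in absolute value, so that sum is at most $\frac52\mathcal D$. The quadratic form $H=|w|^2-\Phi/4$ lies between $\frac34|w|^2$ and $\frac54|w|^2$, and it satisfies
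\[
\dot H\le-2\mathcal D+\frac78\mathcal D-\frac{|\kappa|}{4K}\sum_{q<K}w_q^2\le-\frac{|\kappa|}{4K}|w|^2.
\]

Now regard $H$ as a Hermitian form in $u$ and restore the other terms of Eq.~(\ref{split}). The imaginary scalar does not change $H$. The term $-|\xi|^2/2$ contributes at most $-\frac34|\xi|^2|u|^2$, and $E$ contributes at most $\frac18|\xi|^2|u|^2$. Hence
\[
\dot H\le-\Big(\frac{\omega|\sin k|}{4K}+\frac58|\xi|^2\Big)|u|^2\le-\frac{|k|}{CK}H,
\]
which proves Eq.~(\ref{decay}).
\end{proof}

Since $\sum_{k\ne0}1/|k|\le CLK$, the lemma yields
\begin{equation}
\sum_{k\ne0}\int_0^\infty\Big(\|e^{t\widehat A(k)}\|+\|e^{t\widehat A(k)}\|^2\Big)dt\le CLK^2.
\label{sum}
\end{equation}
For diffusive coupling the corresponding sum is of order $L^2$.

\subsection{Synchronization from an arbitrary state}

We next show that all blocks come to follow a single complex amplitude, even if many neurons are saturated at first. A bar denotes the average over blocks. Define $v$ by
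\begin{equation}
\dot v=(i\omega-\gamma)v+\bar b,\qquad v(0)=0.
\label{v}
\end{equation}

\begin{lemma}\label{l3}
Assume Eq.~(\ref{stand}), and that the sources contain at most $N$ neurons. For every initial state there is an event $\mathcal G$ of probability at least $1-e^{-\Lambda/C}$ on which the following statements hold.

(a) For each group of the ring and all $t\le2N^2$, the filtered noise $4m^{-1}\sum_y\int_0^te^{-(t-u)}dM_y(u)$ is $O(\delta)$.

(b) If $N^2/2\le t\le2N^2$ and $L^{-1}\sum_j|b_j|\le2\gamma/5$ throughout $[0,t]$, then
\begin{equation}
U_{j,0}(t)=v(t)+O(\delta),\qquad U_{j,q}(t)=O(\delta)\quad(q\ge1)
\label{sync}
\end{equation}
for every block $j$.
\end{lemma}

\begin{proof}
\emph{Response to the noise.} Let $Y(t)=\sum_y\int_0^te^{(t-u)A}h_y\,dM_y(u)$, and let $\mathbf e$ be a real coordinate vector. For fixed $t$, the coordinate $\langle\mathbf e,Y(t)\rangle$ is the terminal value of a martingale with integrands $\langle e^{(t-u)A^*}\mathbf e,h_y\rangle$. By Eqs.~(\ref{h}) and (\ref{diss}), its jumps are at most $5/m$. The $M_y$ have no common jumps and the flip rates are at most one. Its predictable quadratic variation is therefore at most
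\[
\frac{25}m\int_0^\infty|e^{uA^*}\mathbf e|^2du\le\frac{25}{mL}\Big(\frac1{2\gamma}+CLK^2\Big)\le\frac{CK^2}{\delta m},
\]
by Parseval's identity and Eq.~(\ref{sum}).

We use Bernstein's inequality \cite{vdG}. It states that a martingale started at zero, with jumps at most $a$ in absolute value and predictable quadratic variation at most $Q$, exceeds $\delta$ in absolute value with probability at most $2\exp[-\delta^2/(2Q+2a\delta)]$. Here this gives $2e^{-\Lambda/C}$. The same bound holds for the quantities in (a), for which $Q\le C/m$.

Apply these bounds to every coordinate and every group, at all multiples of $1/N$ in $[0,2N^2]$. Between two consecutive such times, the number of updates in the ring and its sources is Poisson with mean at most $2$. It exceeds $\delta m$ with probability at most $Ce^{-\delta m}$. Let $\mathcal G$ be the event that none of these $O(N^4)$ exceptions occurs. Since $\Lambda\ge C_0K/C$ with $C_0$ large, its probability is at least $1-e^{-\Lambda/C}$.

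On $\mathcal G$, the jumps within one interval add up to at most $5\delta$ in each coordinate. The compensators have bounded rates and $A$ has bounded absolute row sums. Gronwall's inequality then gives (a), and $|Y(t)|_\infty\le C\delta$ for all $t\le2N^2$.

\emph{Response to the drive.} Let $Z$ solve the linear equation
\[
dZ=\big[AZ+b+O(N^{-6})\big]dt+\sum_yh_y\,dM_y,\qquad Z(0)=0,
\]
with the same $b$, error and martingales as in Eq.~(\ref{U}). The noise contributes $Y$. By Eq.~(\ref{diss}), the error contributes at most $CN^{-6}\sqrt N/\gamma\le C\delta$. The uniform part of $b$ contributes $v$ to channel $0$ of each block, and $|v|\le2/5$. Every Fourier coefficient $L^{-1}\sum_jb_je^{-ikj}$ is at most $\gamma$ in modulus. By Eq.~(\ref{sum}), the other modes of $b$ contribute at most $C\gamma LK^2=C\delta$ to each coordinate. Thus $Z$ satisfies Eq.~(\ref{sync}) throughout $[0,t]$, and $|Z|_\infty\le1/2$ there.

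\emph{Saturation.} The difference $D=U-Z$ has no jumps. It satisfies $\dot D=AD-W\Delta$ and $|D|_\infty\le3$. Consider a real coordinate in which $\Delta\ne0$. By Eq.~(\ref{F}), $\Delta$ has the sign of $U$ in that coordinate, and $|U|\ge1+|\Delta|$. So $D$ has the same sign, and $|D|\ge|\Delta|+1/2$. Summing over coordinates gives $\langle D,\Delta\rangle\ge|\Delta|^2+|\Delta|_1/2$. Consequently
\begin{align*}
\langle D,W\Delta\rangle&=\langle D,\Delta\rangle+\langle S^{-1}D-D,\Delta\rangle+\langle D,(W-S)\Delta\rangle\\
&\ge\Big(|\Delta|^2+\tfrac12|\Delta|_1\Big)-\Big(\tfrac14|D-SD|^2+|\Delta|^2\Big)-\tfrac3{10}|\Delta|_1\ \ge\ -\tfrac14|D-SD|^2.
\end{align*}
Together with Eq.~(\ref{diss}), this gives $\frac d{dt}|D|^2\le-2\gamma|D|^2$. Since $\gamma\ge1/N$ and $t\ge N^2/2$, we find $|D(t)|\le3\sqrt Ne^{-N/2}\le C\delta$. This proves (b).
\end{proof}

\subsection{Onset and persistence of the oscillation}

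\begin{proof}[Proof of Theorem \ref{t2}]
By the Markov property we may take $t=N^2$. By Eq.~(\ref{pump}), Lemma~\ref{l3} applies, so Eq.~(\ref{sync}) holds on $\mathcal G$ throughout $[N^2/2,2N^2]$. It remains to keep $v$ away from zero and to compute the activities.

\emph{Onset.} Call a state \emph{quiet} if all real currents of channel $0$ lie in $[-1/16,1/16]$. In a quiet state the units of channel $0$ and the pumps respond linearly. Let $z=L^{-1}\sum_jU_{j,0}$. The term of $W$ that contains $B$ averages to zero over the blocks, so the drift of $z$ is
\[
(i\omega-\gamma)z+2\gamma z+O(N^{-6})=(i\omega+\gamma)z+O(N^{-6}).
\]
A flip of an excitatory neuron in a real unit of channel $0$ changes $\re z$ by $\pm4(1-\gamma)/(mL)$. At least $mL/(C\sqrt K)$ such neurons flip at rate $1/10$ or more. The drift of $|z|^2$ in a quiet state is therefore at least
\[
2\gamma|z|^2-CN^{-6}+\frac1{C\sqrt K\,mL}\ge\frac1{CN},
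\]
where we used $KmL\le N$. Since $z$ is bounded, optional stopping shows that the mean time to leave the quiet states is at most $CN$, from any of them.

By Markov's inequality and the Markov property, the network stays quiet throughout $[N^2/2,N^2]$ with probability at most $2e^{-N/C}\le e^{-\Lambda}$. Outside this event, and on $\mathcal G$, there is a time in that interval at which $|v|\ge1/16-C\delta\ge1/20$.

\emph{Persistence.} Suppose that $1/40\le|v|\le1/20$ at a time when Eq.~(\ref{sync}) holds. Then all pump currents lie in $[-1,1]$, and Eqs.~(\ref{pump}) and (\ref{v}) give $\dot v=(i\omega+\gamma)v+O(\gamma\delta)$. For small $\delta_0$, the modulus $|v|$ is increasing. Hence $|v|$ cannot fall below $1/20$ after reaching it, and
\[
1/20\le|v|\le2/5\qquad\text{throughout }[N^2,2N^2].
\]

\emph{Activities.} Equation~(\ref{v}) gives $|\dot v-i\omega v|\le\gamma$, so
\begin{equation}
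|v(t')-e^{i\omega(t'-t'')}v(t'')|\le\gamma|t'-t''|.
\label{rot}
\end{equation}
The readout currents $2\re v+O(\delta)$ lie in $[-1,1]$. Integrate Eq.~(\ref{group}) from time $N^2/2$, using Lemma~\ref{l3}(a) and Eq.~(\ref{rot}). Throughout $[N^2,2N^2]$ every readout group then has
\[
X=2\re\frac v{1+i\omega}+O(\delta),
\]
and every group in a channel $q\ge1$ has $X=O(\delta)$. Channel $0$, the pumps and the leftover neurons form a fraction $O(1/K)$ of each type. Let $\lambda_a\ge1/2-O(1/K)$ be the fraction of neurons of type $a$ that are readouts. Then
\[
\rho_a=\frac12+\frac{\lambda_a}2\re\frac v{1+i\omega}+O\Big(\delta+\frac1K\Big).
\]
For $\tau\le N/c$ we have $\gamma\tau\le\delta$, so Eq.~(\ref{rot}) lets us replace $v(t+\tau)$ by $e^{i\omega\tau}v(t)$. This gives Eq.~(\ref{main}) with error $O(\delta+1/K)$ and with $R_a=\lambda_a|v(t)|/(2\sqrt{1+\omega^2})$, which exceeds $1/100$ for large $N$.

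The probability of failure is at most $2e^{-\Lambda/C}$. Choose $\delta$ to be a small multiple of $\min(\varepsilon,1)$, and then take $C_\varepsilon$ large. The assumption on $c$ then implies Eq.~(\ref{stand}) and forces $N$ to be large, and the theorem follows.
\end{proof}

\subsection{Modular networks}

The proof uses only the cyclic order of the blocks, so it applies to other architectures.

\begin{corollary}
Take any connected graph whose degrees are at most $d$, where $d\ge2$. Replace each node by a module of $M$ neurons, half of each type, and connect all neurons in the same or adjacent modules. Let $N$ be the total number of neurons. If $C_{\varepsilon,d}\log^4N\le M\le\sqrt N$, the conclusion of Theorem~\ref{t2} holds on this network with $c=\lfloor2M/d\rfloor$.
\end{corollary}

\begin{proof}
Split each module into $2d$ blocks, dividing both types as evenly as possible. The closed walk around a spanning tree visits each module between $1$ and $d$ times. Distribute the blocks of each module among its visits, with at least two per visit, and number the blocks along the walk. Blocks $j-1$ and $j-2$ then lie in the module of block $j$ or in an adjacent one. All connections required by the construction are therefore available.
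\end{proof}

\section{Infinite chains}
\label{chain}

A finite network with positive flip rates eventually forgets its initial phase. An infinite network need not. A law on states is \emph{time-periodic} if the dynamics returns it to itself after some positive time.

\begin{theorem}\label{t3}
(a) On a chain with $c(x)\le C_1\log(x+1)$, for any constant $C_1$ and any rules of finite gain, every time-periodic law is stationary.

(b) For some constant $C_2$, the chain with $c(x)=C_2\log^8(x+1)$ carries a network of threshold neurons with flat noise and finite gain that has a nonstationary time-periodic law. Its flip rates are bounded away from zero.
\end{theorem}

\begin{proof}
(a) For each finite $\mathcal X$, the volume $V_{\mathcal X}(r)$ is at most a constant times $r\log r$ for large $r$. The integral in Eq.~(\ref{speed}) thus diverges as $T\to\infty$, for every $T_0$. It follows that $\frac d{dt}\E f(s(t))\to0$ for every local $f$. Under a periodic law this derivative is periodic, so it vanishes identically.

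(b) Let $\ell_0$ be large. For each $\ell\ge\ell_0$ take the ring of Sec.~\ref{osc}, with alternating types and with
\[
N_\ell=2^\ell,\qquad\delta_\ell=\ell^{-4/3},\qquad c_\ell=\lceil C_0\ell^8\rceil.
\]
These values satisfy Eq.~(\ref{stand}). Fold each ring onto a segment, by listing its neurons in order of decreasing distance along the ring from a neuron of block $0$. Block $0$ then lies in the last $2c_\ell$ places, and some block $j_\ell$ lies in the first $2c_\ell$ places. Put the segments on the chain in order of increasing $\ell$.

We disconnect the outputs of the pumps. In their place, the current $U_{0,0}$ of ring $\ell$ is driven by channel $0$ of block $j_{\ell+1}$ of ring $\ell+1$. The weight is $\gamma L=\delta_\ell/\ell^2$, where $\gamma$ and $L$ are the parameters of ring $\ell$. All connections that touch ring $\ell$ have length $O(\ell^8)$, so they belong to the chain if $C_2$ is large. The gain is bounded and the flip rates are bounded below, as before. Equation~(\ref{v}) for ring $\ell$ becomes
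\begin{equation}
\dot v=(i\omega-\gamma)v+\gamma F\big(U^{(\ell+1)}_{j_{\ell+1},0}\big).
\label{casc}
\end{equation}

Truncate the network after ring $n$, and give the two source units in ring $n+1$ the prescribed complex current $e^{i\omega t}/4$. The result is a finite Markov chain whose rates have period $2\pi/\omega$. It therefore has a law of that period, which we extend to all real times.

Fix $t$, and apply Lemma~\ref{l3} to each ring $\ell\le n$ with starting time $t-N_\ell^2$. For large $C_0$ the $\ell$th event fails with probability at most $2^{-\ell}$. So all of the events hold with probability at least $0.99$. We claim that in this case
\begin{equation}
\big|U^{(\ell)}_{j,0}(u)-\tfrac14e^{i\omega u}\big|\le\varepsilon_\ell:=C\sum_{\ell'=\ell}^n\delta_{\ell'}\qquad\text{for all }j\text{ and }u\in[t-N_\ell^2/2,\,t].
\label{ind}
\end{equation}
The $\delta_\ell$ are summable, so $\varepsilon_\ell\le0.01$ if $\ell_0$ is large.

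We argue by downward induction, starting from the prescribed current, for which $\varepsilon_{n+1}=0$. Since $N_{\ell+1}^2/2\ge N_\ell^2$, the source of ring $\ell$ obeys Eq.~(\ref{ind}) throughout $[t-N_\ell^2,t]$. It responds linearly, and the hypothesis of Lemma~\ref{l3}(b) holds. Solving Eq.~(\ref{casc}) shows that $v(u)$ is within $\varepsilon_{\ell+1}+e^{-N_\ell/2}$ of $e^{i\omega u}/4$ on the second half of this interval. Equation~(\ref{sync}) adds an error $O(\delta_\ell)$, which proves the claim.

The currents are bounded by $2.3$ in each real coordinate. Hence, for every $t$ and $n$,
\begin{equation}
\big|\E\,U^{(\ell_0)}_{0,0}(t)-\tfrac14e^{i\omega t}\big|\le0.05.
\label{mean}
\end{equation}

Extend the time-zero laws to the whole chain by making the remaining neurons inactive. Let $\pi$ be a weak limit of these laws along a subsequence $n\to\infty$. Couple the truncated and the infinite dynamics from the same state, as in the proof of Lemma~\ref{l1}. At time $t$, a neuron at distance $r$ from ring $n+1$ disagrees with probability at most $(gt)^r/r!$. By this bound and the Feller property, the truncated laws at time $t$ converge to $\pi P_t$ along the subsequence. Thus $\pi P_{2\pi/\omega}=\pi$. The current in Eq.~(\ref{mean}) is a local function of the state, so that inequality passes to the limit and shows that $\pi$ is not stationary.
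\end{proof}

\section{Discussion and Conclusions}

We have studied the smallest range at which a ring lattice of stochastic binary neurons can sustain a global oscillation of bounded period. Up to constants, it lies between $\log N$ and $\log^4N$ for rules of bounded gain, and between $\sqrt{\log N}$ and $\log^4N$ for arbitrary rules. Equivalently, connections of range $c$ can synchronize a ring whose size is exponential in a power of $c$, whereas the phase-diffusion picture suggests a size of order $c^2$.

Theorem~\ref{t1} confirms the expectation of Ref.~\cite{LG} that oscillations vanish in large rings of fixed range. Long paths by themselves, however, do not prevent oscillations. Theorem~\ref{t2} gives oscillating networks with mean distance of order $N/\log^4N$. Theorem~\ref{t1}(b) gives networks with logarithmic diameter and high clustering that cannot oscillate with a bounded period. The obstruction in Lemma~\ref{l1} is the size of $\int dr/V(r)$, which reflects how many neurons can pool their timing within a given delay. The corollary shows that, once modules of polylogarithmic size are available, every connected bounded-degree arrangement of them can oscillate.

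These results concern what a topology permits. The efficacies in Theorem~\ref{t2} depend on $N$ and encode damping rates as small as $\gamma$. The proof also relies on a population response that is linear to high accuracy. We do not claim robustness to perturbations of fixed size. Nor do we determine the range needed by the model of Ref.~\cite{LG} with uniform efficacies, which may well be a power of $N$. That question remains open, as does the exact power of $\log N$ at which ring lattices become able to oscillate.

\begin{thebibliography}{99}
\bibitem{WS} D. J. Watts and S. H. Strogatz, Nature \textbf{393}, 440 (1998).
\bibitem{BP} M. Barahona and L. M. Pecora, Phys. Rev. Lett. \textbf{89}, 054101 (2002).
\bibitem{LG} M. A. Lopes and A. V. Goltsev, \emph{Distinct dynamical behavior in Erd\H{o}s--R\'enyi networks, regular random networks, ring lattices, and all-to-all neuronal networks}, arXiv:1807.08129.
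\bibitem{Goltsev} A. V. Goltsev, F. V. de Abreu, S. N. Dorogovtsev, and J. F. F. Mendes, Phys. Rev. E \textbf{81}, 061921 (2010).
\bibitem{Lee} K.-E. Lee, M. A. Lopes, J. F. F. Mendes, and A. V. Goltsev, Phys. Rev. E \textbf{89}, 012701 (2014).
\bibitem{Grinstein} G. Grinstein, D. Mukamel, R. Seidin, and C. H. Bennett, Phys. Rev. Lett. \textbf{70}, 3607 (1993).
\bibitem{Bamieh} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and S. Patterson, \emph{Coherence in large-scale networks: dimension-dependent limitations of local feedback}, arXiv:1112.4011.
\bibitem{Tegling} E. Tegling, P. Mitra, H. Sandberg, and B. Bamieh, \emph{On fundamental limitations of dynamic feedback control in regular large-scale networks}, arXiv:1710.02880.
\bibitem{Mountford} T. S. Mountford, J. Math. Kyoto Univ. \textbf{35}, 43 (1995).
\bibitem{RV} A. F. Ram\'irez and S. R. S. Varadhan, J. Math. Kyoto Univ. \textbf{36}, 869 (1996).
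\bibitem{DL} S. Ditlevsen and E. L\"ocherbach, Stoch. Process. Appl. \textbf{127}, 1840 (2017).
\bibitem{JKu} B. Jahnel and C. K\"ulske, Ann. Appl. Probab. \textbf{24}, 2595 (2014).
\bibitem{KJ} J. K\"oppl and B. Jahnel, \emph{Time-periodic behaviour in one- and two-dimensional interacting particle systems}, preprint (2024).
\bibitem{GF} F. C. Grant and M. R. Feix, Phys. Fluids \textbf{10}, 696 (1967).
\bibitem{HP} G. W. Hammett and F. W. Perkins, Phys. Rev. Lett. \textbf{64}, 3019 (1990).
\bibitem{SK} Y. Shizuta and S. Kawashima, Hokkaido Math. J. \textbf{14}, 249 (1985).
\bibitem{Villani} C. Villani, \emph{Hypocoercivity}, Mem. Amer. Math. Soc. \textbf{202}, no. 950 (2009).
\bibitem{BPP} I. Benjamini, R. Pemantle, and Y. Peres, Ann. Probab. \textbf{26}, 1198 (1998).
\bibitem{Liggett} T. M. Liggett, \emph{Interacting Particle Systems} (Springer, New York, 1985), Chap. I, Theorem 3.9.
\bibitem{MF} K. D. Miller and F. Fumarola, Neural Comput. \textbf{24}, 25 (2012).
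\bibitem{vdG} S. van de Geer, Ann. Statist. \textbf{23}, 1779 (1995), Lemma 2.1.
\end{thebibliography}

\end{document}
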